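# Limits of Norm Convergence in the $\ell_1$ Multiblock Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The suboptimal solutions of the Elia–Dahleh quadratic programming method were stated to converge in norm on well-posed $\ell_1$ problems. We determine how far this property can be taken for finite-dimensional plants under the standard rank assumptions. As stated, it is false. A penalty with vanishing weight $\epsilon_N$ restores it for all problems exactly when $N\epsilon_N\to\infty$. The main result is that no rate can be added. Among well-posed problems with rational coefficients and a unique optimum, the norms of the entries of the optimal closed loop are exactly the nonnegative left-computable reals. If the active rows have no zeros on the unit circle, they are exactly the nonnegative computable reals. Consequently, on one fixed plant, every algorithm that outputs finite-dimensional stabilizing controllers with rational coefficients has a norm error that eventually exceeds every computable rate, although the optimal cost is computable in polynomial time.**

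***Index Terms*—Computability, $\ell_1$ control, lower bounds, norm convergence, quadratic programming.**

## I. Introduction

A method for the multiblock $\ell_1$ problem may be asked to approximate the optimal cost or the optimal closed loop. The first task is well understood. We begin with what the main methods offer for the second.

The $Q$-design method [3] optimizes over finite impulse response (FIR) Youla parameters. Delay augmentation [2] supplies lower bounds on the cost, and its solutions converge in norm under conditions on the ordering of the channels. The scaled-$Q$ method [4] brackets the cost without interpolation conditions. A priori truncation lengths for certain problems are given in [5], again for accuracy in the cost.

Elia and Dahleh [1] minimize the squared $\ell_1$ norm of the first $N$ closed-loop samples plus the squared $\mathcal H_2$ norm of the rest. They obtain a stopping criterion for the cost. They also state that, for well-posed problems, a subsequence of the solutions converges in norm [1, Th. 4.4]. In their example, the norms of the entries of a computed solution are used to infer the structure of the optimum.

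This raises two questions. Can the well-posedness hypothesis and the subsequence be removed? Can norm convergence be given a rate or a stopping criterion? Under the standing assumptions of [1], we prove the following.

1. The statement of [1, Th. 4.4] needs a further hypothesis. It fails for a well-posed two-block problem whose unique optimal controller is zero.
2. After a small change in the quadratic program, the whole sequence converges in norm for every problem. We find the exact size of the change required.
3. For well-posed problems with rational coefficients and a unique optimum, we characterize the possible norms of an optimal closed-loop entry. Chaitin's halting probability is one of them. The corresponding plant admits no computable rate of norm convergence.

The main idea is visible in the closed loop $[\,h-(1-\lambda)Q;\ Q\,]$. The pair has no zero on the unit circle, but its first row does. When that row alone determines the cost, a plateau in $Q$ of height $1/L$ and length $L$ changes the cost by $O(1/L)$ and the second row by one. We arrange for the first row to force the optimum to follow a computer program, which decides when such plateaus occur.

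Hill [6] conjectured that $\ell_1$-optimal solutions can evolve chaotically. Outside $\ell_1$ control, stopping criteria that are uniform in the data fail for many optimizers [7], and computable nonrational spectra can have noncomputable spectral factors [8]. Stability of linear predictive control is undecidable [9], and the capacity of a fixed Gaussian network can be noncomputable [10]. Our lower bound concerns one convex problem, specified by finitely many rational numbers, whose value and optimal samples are all computable. The characterization is analogous to that of entropies in [11].

Several tools are borrowed: simulation of machines by piecewise linear maps [12], [13], realization of such maps as minimizers [14], Tikhonov selection [15], and Specker's increasing sequences with noncomputable limits [16]. The new step embeds trajectories that decay subexponentially in a time-invariant $\ell_1$ problem, so that running time becomes closed-loop norm.

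Sections II and III set up the problem and its approximations. Section IV treats convergence, and Section V its rate. Section VI gives the counterexample, and Section VII concludes. The constructions are in the Appendix.

## II. Notation and Problem Setup

Sequences are indexed by $t\ge0$ and identified with their transforms $\sum_t\Phi(t)\lambda^t$. The $i$th row of $\Phi$ is $\Phi_i$, and $\Phi_I$ collects the rows with index in $I$. We write

$$|\Phi|_1=\sum_{i,j,t}|\Phi_{ij}(t)|,\qquad \|\Phi\|_1=\max_i|\Phi_i|_1,\qquad \|\Phi\|_2^2=\sum_{i,j,t}\Phi_{ij}(t)^2 .$$

The operator $P_N$ sets the samples with $t\ge N$ to zero, and $T_N\Phi=\Phi-P_N\Phi$. The operations $a^\pm=\max(\pm a,0)$ act componentwise. Constants $c>0$ and $\rho\in(0,1)$ depend only on the problem and may change between lines.

*Assumption 2.1 ([1]):* The plant is finite dimensional, stabilizable, and detectable. $D_{12}$ has full column rank and $D_{21}$ has full row rank. The corresponding two subsystems have no invariant zeros on the unit circle. Also, $D_{11}=0$ and $D_{22}=0$.

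The feasible closed loops are $\Phi(Q)=H-UQV$ with $Q\in\ell_1^{n_u\times n_y}$. Here $H,U,V$ are stable and rational. On the unit circle, $U$ has full column rank and $V$ has full row rank. The problem is

$$\mu^o=\min_Q\|\Phi(Q)\|_1. \tag{1}$$

Our examples are stable plants $z=Hw-Uu$, $y=Vw$, for which $Q$ is the controller itself. They satisfy Assumption 2.1 if $H(0)=0$ and the two rank conditions hold on the unit circle and at $\lambda=0$.

*Fact 2.1:* We have $|Q|_1\le c(1+|\Phi(Q)|_1)$, and $Q\mapsto\Phi(Q)$ is injective. A samplewise limit of an $\ell_1$-bounded sequence of feasible maps is feasible.

Indeed, $U$ and $V$ have rational left and right inverses, respectively, without poles on the circle. Their two-sided coefficient sequences decay exponentially, which gives the first two assertions. The third follows by extracting a samplewise limit of the parameters. In particular, the minimum in (1) is attained.

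*Definition 2.1:* The *active set* of an optimum $\Phi^o$ is $I=\{i:|\Phi^o_i|_1=\mu^o\}$. We call the problem *well posed* if, for some optimum, $\mathrm{card}(I)=n_u$ and $\det U_I\not\equiv0$. These are the hypotheses of [1, Th. 4.4]. We call it *regular* if, in addition, $\det U_I$ has no zeros on the unit circle.

A problem has *rational data* if its state-space matrices have entries in $\mathbb Q$. Then $H,U,V$ can be chosen with rational coefficients.

A real number is *computable* if an algorithm, given $i$, returns a rational within $2^{-i}$ of it. It is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals. An element of $\ell_1$ is *computable in norm* if an algorithm, given $i$, returns a finitely supported rational sequence within $2^{-i}$ of it. All these algorithms may depend on the problem.

## III. Approximation Methods

Let $G(\Phi)=|\Phi|_1+\|\Phi\|_2^2$, and consider

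$$\min_{\Phi\ \text{feasible}}\ \|P_N\Phi\|_1^2+\|T_N\Phi\|_2^2+\epsilon_N\,G(P_N\Phi). \tag{2}$$

For $\epsilon_N=0$ this is the method of [1]. We denote its value by $\mu_N^2$ and any solution by $\Phi^N$. For $\epsilon_N>0$ the objective is strictly convex, and we denote the solution by $\Psi^N$.

*Properties of Problem (2):*

P1) It reduces to a finite-dimensional convex quadratic program, and its minimum is attained.

P2) Every solution $\Phi$ satisfies $|T_{N+t}\Phi|_1\le c\rho^t\|T_N\Phi\|_2$ for all $t\ge0$.

P3) $\mu_N\to\mu^o$ and $\|T_N\Phi^N\|_2\to0$.

*Proof:* In the normalized $\mathcal H_2$-optimal parameterization of [1, Th. 7.1],

$$\|\Phi(Q)\|_2^2=\|H\|_2^2+\|Q\|_2^2 .$$

Replacing $Q$ by $P_NQ$ preserves $P_N\Phi$, so it strictly decreases the tail term unless $Q=P_NQ$. The objective is coercive on these FIR parameters. This proves P1.

Choose a stable denominator $d$ common to the entries of $H$ and all products $U_{ik}V_{lj}$. If $Q=P_NQ$, then $d\lambda^{-N}T_N\Phi$ is a polynomial of degree bounded independently of $N$. The shifted tails therefore lie in a fixed finite-dimensional space of exponentially decaying sequences, which gives P2. This is the idea of [1, Lemma 4.1].

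P3 is [1, Ths. 4.1 and 4.2]. □

## IV. Convergence Properties

### A. Loss of Norm Convergence

The proof of [1, Th. 4.4] uses a bounded inverse of $U_I$. Such an inverse exists for regular problems, and the theorem is valid for them. Assumption 2.1, however, restricts only the zeros of the whole matrix $U$. The next result shows that convergence fails whenever a bounded, nonsummable parameter can improve the active rows.

*Theorem 4.1:* Let $\Phi^o$ be optimal with active set $I$. Suppose that a bounded sequence $Q^\infty$ satisfies $\|H_I-U_IQ^\infty V\|_1<\mu^o$. Then, for every choice of the solutions $\Phi^N$,

$$\liminf_{N\to\infty}\|\Phi^N-\Phi^o\|_1\ \ge\ \mu^o-\max_{i\notin I}|\Phi_i^o|_1\ >0 .$$

*Proof:* Put $\gamma=\mu^o-\|H_I-U_IQ^\infty V\|_1$ and $\Theta^N=\Phi(P_NQ^\infty)$. Causality gives $\|P_N\Theta_I^N\|_1\le\mu^o-\gamma$. Since $Q^\infty$ is bounded and $H,U,V$ decay exponentially, $\|T_N\Theta^N\|_2\le c$.

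Consider the convex function $F_N(\Phi)=\|P_N\Phi_I\|_1^2+\|T_N\Phi\|_2^2$. For a small fixed $\tau>0$,

$$\limsup_{N\to\infty} F_N\big((1-\tau)\Phi^o+\tau\Theta^N\big)\le(\mu^o-\tau\gamma)^2+c^2\tau^2<(\mu^o)^2. \tag{3}$$

Suppose that no row outside $I$ attains $\|P_N\Phi^N\|_1$. Then $F_N$ coincides with the objective of (2) near $\Phi^N$. Hence $\Phi^N$ is a local, and therefore global, minimizer of $F_N$ on the feasible set, with value $\mu_N^2$. For large $N$ this contradicts (3) and P3.

Thus, for all large $N$, a row outside $I$ attains $\|P_N\Phi^N\|_1$. By P3 this number tends to $\mu^o$. The triangle inequality in that row finishes the proof. □

Section VI gives a well-posed problem to which the theorem applies.

### B. Norm Convergence of the Penalized Solutions

By Fact 2.1, Fatou's lemma, and strict convexity, exactly one optimum of (1) minimizes $G$. Call it $\Phi^*=\Phi(Q^*)$.

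*Theorem 4.2:* Let $\epsilon_N>0$ and $\epsilon_N\to0$.

1. If $N\epsilon_N\to\infty$, then $\|\Psi^N-\Phi^*\|_1\to0$ for every problem satisfying Assumption 2.1.
2. Otherwise there is a well-posed problem with a unique optimum to which $\Psi^N$ does not converge in norm.

*Proof:* We prove 1) here and 2) in Section VI. Let $\chi(t)=(1-t/N)^+$ act by pointwise multiplication, and put $\mathcal K_k[X]=\sum_{a+b=k}U(a)XV(b)$. The sample of $\Phi(\chi Q)-\chi\Phi(Q)$ at time $t$ is

$$(1-\chi(t))H(t)+\sum_{s\le t}(\chi(t)-\chi(s))\,\mathcal K_{t-s}[Q(s)] .$$

Now $|\chi(t)-\chi(s)|\le(t-s)/N$, and $H$ and $\mathcal K$ decay exponentially. By Fact 2.1,

$$|\Phi(\chi Q)-\chi\Phi(Q)|_1\le\frac cN\big(1+|\Phi(Q)|_1\big). \tag{4}$$

The sequence $\chi\Phi^*$ vanishes for $t\ge N$ and is dominated in absolute value by $\Phi^*$. Testing (2) with $\Phi(\chi Q^*)$ therefore bounds its value, for large $N$, by

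$$(\mu^o)^2+\epsilon_NG(\Phi^*)+c/N. \tag{5}$$

With P2, this shows that $|\Psi^N|_1$ is bounded. Applying (4) to $\Psi^N$ then gives $\mu^o\le\|P_N\Psi^N\|_1+c/N$. Comparison with (5) yields

$$\|T_N\Psi^N\|_2^2+\epsilon_NG(P_N\Psi^N)\le\epsilon_NG(\Phi^*)+c/N .$$

Hence $|T_N\Psi^N|_1\to0$ by P2. Using (5) and $N\epsilon_N\to\infty$, we obtain

$$\limsup\|\Psi^N\|_1\le\mu^o,\qquad \limsup G(\Psi^N)\le G(\Phi^*).$$

Every samplewise limit point is thus an optimum minimizing $G$, so $\Psi^N\to\Phi^*$ samplewise. Fatou's lemma for the quadratic part of $G$ gives $\limsup|\Psi^N|_1\le|\Phi^*|_1$. Together with samplewise convergence, this implies convergence in norm. □

## V. Rate of Convergence

### A. Norms of the Optimal Solutions

*Theorem 5.1:* Consider the well-posed problems that satisfy Assumption 2.1, have rational data, and have a unique optimum $\Phi^o$.

1. For each of them, $\mu^o$ is computable, and the samples $\Phi^o(t)$ are computable uniformly in $t$. If the problem is regular, $\Phi^o$ is computable in norm.
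2. A number $\alpha\ge0$ is the $\ell_1$ norm of an entry of $\Phi^o$ for one of these problems if and only if it is left-computable. The plant can be taken FIR, with one control and two regulated outputs.
3. A number $\alpha\ge0$ arises in this way from a regular problem if and only if it is computable. One control and one regulated output suffice.

In the problems constructed for 2) and 3), $\mu^o$ can be computed within $2^{-i}$ in time polynomial in $i$.

The constructions use recursions of the form

$$x(t)=0\quad(t\le2),\qquad x(t)=\big(A_0x(t)+A_1x(t-1)+b\,1_{\{t=3\}}\big)^+\quad(t\ge3). \tag{6}$$

Here $x(t)\in\mathbb R^m$ and the data are rational. The matrix $A_0$ is strictly lower triangular, so (6) determines the components one after another. The next two lemmas are proved in the Appendix.

*Lemma 5.1:* Suppose that the solution of (6) satisfies $\sum_t t|x(t)|_1<\infty$. Then there is a problem in the class of Theorem 5.1, with an FIR plant, one control, and two regulated outputs, for which

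$$|\Phi^o_{2i}|_1=\sum_t(t-1)x_i(t),\qquad i=1,\dots,m .$$

Its optimal cost is computable in polynomial time.

*Lemma 5.2:* For every left-computable $\alpha\ge0$ there is a recursion (6) with $\sum_tt|x(t)|_1<\infty$ and $\sum_t(t-1)x_i(t)=\alpha$ for some $i$.

*Proof of Theorem 5.1:* Let $\nu_M$ be the minimum of $\|\Phi(Q)\|_1$ over $Q=P_MQ$. It is the value of a rational linear program, and $\nu_M\downarrow\mu^o$. Write $\Phi^o=\Phi(Q^o)$ and fix an integer $B\ge|Q^o|_1$. The sets

$$\{Q:\ |Q|_1\le B,\ \ \|P_M\Phi(Q)\|_1\le\nu_M\}$$

are nested and compact for samplewise convergence, and their intersection is $\{Q^o\}$. The range of any scalar sample over the $M$th set is found by two finite linear programs. By compactness it shrinks to a point. Thus the samples of $Q^o$, and hence those of $\Phi^o$, are uniformly computable.

It follows that $|\Phi^o_{ij}|_1=\sup_M|P_M\Phi^o_{ij}|_1$ is left-computable. The bounds $\|P_M\Phi^o\|_1\le\mu^o\le\nu_M$ show that $\mu^o$ is computable.

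For $i\in I$, the tail $|T_M\Phi_i^o|_1=\mu^o-|P_M\Phi_i^o|_1$ is computable uniformly in $M$. In a regular problem,

$$H-\Phi^o=UU_I^{-1}(H_I-\Phi^o_I),$$

and the two-sided coefficients of $UU_I^{-1}$ decay exponentially. Hence

$$|T_{2M}\Phi^o|_1\le c\big(\rho^M+|T_M\Phi_I^o|_1\big),$$

where $c$ and $\rho$ may be taken rational. This bound is computable and tends to zero, so $\Phi^o$ is computable in norm.

We have proved 1) and necessity in 2) and 3). Sufficiency in 2) follows from Lemmas 5.1 and 5.2. Sufficiency in 3) is proved in Appendix D. □

### B. A Lower Bound Independent of the Method

*Definition 5.1:* A sequence of closed loops $\Theta^N$ has *effective tails* if some computable function $M(N,i)$ satisfies $\|T_{M(N,i)}\Theta^N\|_1\le2^{-i}$ for all $N$ and $i$.

By P2, the solutions of (2) have effective tails whenever $\epsilon_N$ is bounded, however ties are broken. So do the outputs of any algorithm that returns finite-dimensional stabilizing controllers with rational coefficients for a plant with rational data. Indeed, a decay bound can be computed from a rational stable realization. Neither the controller order nor the running time is restricted.

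We use the following fact [17], [18, Ch. 6]. Chaitin's number $\Omega\in(0,1)$ is left-computable and Martin-Löf random. By Solovay's characterization of randomness, it belongs to only finitely many members of any computable sequence of rational intervals of finite total length.

*Theorem 5.2:* There is a well-posed problem satisfying Assumption 2.1, with an FIR plant, rational data, a unique optimum $\Phi^o$, and a polynomial-time computable cost, that has the following property. If $\Theta^N$ has effective tails and $\beta_N\downarrow0$ is a computable sequence of positive rationals, then

$$\|\Theta^N-\Phi^o\|_1>\beta_N\qquad\text{for all sufficiently large }N .$$

*Proof:* Apply Theorem 5.1 with $\alpha=\Omega$, and let $\phi$ be the entry with $|\phi|_1=\Omega$. Define the computable sequences

$$N_i=\min\{N:\beta_N\le2^{-i}\},\qquad M_i=\max_{N\le N_{i+1}}M(N,i).$$

Compute a rational $q_i$ within $2^{-i}$ of $|P_{M_i}\phi|_1$. By randomness, $|\Omega-q_i|>3\cdot2^{-i}$ for all large $i$. Hence $|T_{M_i}\phi|_1>2\cdot2^{-i}$. For such $i$ and $N_i\le N\le N_{i+1}$,

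$$\|\Theta^N-\Phi^o\|_1\ge|T_{M_i}\phi|_1-\|T_{M_i}\Theta^N\|_1>2^{-i}\ge\beta_N .$$

Since $N_i\to\infty$, these ranges cover all large $N$. □

*Remark 5.1:* On this plant, the solutions in Theorem 4.2, part 1), do converge in norm. No algorithm can select, for each tolerance, an $N$ that meets it, since P2 would then give computable bounds on the tails of $\phi$ and make $\Omega$ computable.

*Remark 5.2:* For the regular problems of Theorem 5.1, the distance to the optimum can be certified. Even there, no single computable function of the accuracy bounds the required time up to problem-dependent factors. This follows from part 3), because computable reals can have arbitrarily high time complexity [19].

## VI. Example

For $\eta>0$, take

$$H=\begin{bmatrix}\lambda\\0\end{bmatrix},\qquad U=\begin{bmatrix}(1-\lambda)(1+2\lambda)\\ \eta\end{bmatrix},\qquad V=1 .$$

Assumption 2.1 holds. The first row $\phi$ of every feasible map satisfies

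$$\sum_t\phi(t)=1,\qquad\sum_t\phi(t)(-1/2)^t=-1/2 .$$

The first equation gives $|\phi|_1\ge1$, with equality only for a probability vector. The sequence $(-1/2)^t$ takes its minimum $-1/2$ only at $t=1$, so equality forces $\phi=\lambda$. Thus $\mu^o=1$, the unique optimal controller is $Q^o=0$, and $I=\{1\}$. The problem is well posed.

The constant sequence $Q^\infty(t)=1/2$ gives the first row $\lambda-(1+2\lambda)/2=-1/2$. By Theorem 4.1,

$$\liminf_{N\to\infty}\|\Phi^N-\Phi^o\|_1\ge1=\mu^o .$$

By uniqueness and [1, Th. 4.3], the whole sequence converges weak* to $\Phi^o$. No subsequence converges in norm, contrary to [1, Th. 4.4 and Cor. 4.2].

*Proof of Theorem 4.2, part 2):* Suppose that $N\epsilon_N\le B$ for infinitely many $N$, and choose $\eta=1/(2B)$. Assume that $\Psi^N\to\Phi^o$ in norm. Adding $\tau>0$ to the first $N$ samples of its controller changes $\Psi^N$ by

$$-\tau\begin{bmatrix}(1+2\lambda)(1-\lambda^N)\\ \eta(1+\lambda+\dots+\lambda^{N-1})\end{bmatrix}.$$

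For large $N$, the first row of $P_N\Psi^N$ strictly dominates the second, and its sample at $t=1$ is positive. Its norm therefore decreases by at least $\tau$ when $\tau$ is small. The right derivative of the objective of (2) at $\tau=0$ is at most

$$-2\|P_N\Psi^N\|_1+2\sqrt5\,\|T_N\Psi^N\|_2+\epsilon_N\big(1+2\|\Psi^N\|_1\big)(3+\eta N).$$

Along the chosen indexes, the upper limit is at most $-2+3\eta B<0$. This contradicts optimality. □

## VII. Conclusion

Under Assumption 2.1, a penalized quadratic program gives norm convergence of the whole sequence without well-posedness. This cannot be strengthened to a computable rate, even for one fixed well-posed plant with rational data and a unique optimum.

Both that plant and the counterexample of Section VI have a unit-circle zero in the active row. For well-posed problems with rational data and a unique optimum, Theorem 5.1 shows that noncomputability requires such a zero. We make no claim that the behavior is generic. The plant of Theorem 5.2 also has many disturbances and measurements, and we do not know the smallest dimensions that suffice.

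## Appendix

### A. An Exact Penalty for Recursion (6)

Assume $x\in\ell_1$. Let the integer $\Lambda\ge1$ bound the absolute values of the entries of $A_0$ and $A_1$. Put

$$\theta=\frac1{4\Lambda+1},\qquad\delta=\theta^m,\qquad g=(1,\theta,\dots,\theta^{m-1})^T .$$

Let $\sigma(0)=\sigma(1)=0$ and $\sigma(t)=\sum_{\tau\ge t}\delta^{\tau-t}g^Tx(\tau)$ for $t\ge2$.

For unknowns $\xi\in\ell_1^m$ and $s\in\ell_1$, and integers $C>0$ and $C_1\ge0$, define

$$\begin{aligned}
a_1&=\xi+C_1\lambda,\\
a_2&=\xi-A_0\xi-\lambda A_1\xi-\lambda^3b+C_1\lambda+C\lambda^2,\\
a_3&=(\lambda-\delta)s-\lambda g^T\xi+C_1\lambda+C\lambda^2,\\
a_4&=s-g^T\xi+C_1\lambda,\\
a_5&=(\lambda^3-\delta^3)s+C_1\lambda+C(-\lambda^2+\lambda^3+\lambda^4).
\end{aligned}\tag{7}$$

Scalar terms are added to every component. Set

$$v=\sum_{k=1}^5|a_k^-|_1,\qquad v^*=C+\delta^3\sigma(2).$$

*Lemma A.1:*

1. Always $v\ge v^*$. Equality forces $(\xi,s)=(x,\sigma)$ at every $t\ne1$, and also at $t=1$ if $C_1=0$.
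2. If $(\xi,s)=(x,\sigma)$ at every $t\ne1$, then $v=v^*$ for all sufficiently large $C=C_1$. If they also agree at $t=1$, then $v=v^*$ for $C_1=0$ and all sufficiently large $C$.

*Proof:* Number the scalars $\xi_i(t)$, $t\ge2$, by $n=m(t-2)+i-1$. For $t=2$ put $f_n(\xi)=0$. For $t\ge3$ let $f_n(\xi)$ be the corresponding component of the right side of (6), evaluated on $\xi$. Then

$$x_n=f_n(x),\qquad|f_n(\xi)-f_n(x)|\le\Lambda\sum_{n'<n}|\xi_{n'}-x_{n'}| .$$

Let $D=\sum_n\theta^n|\xi_n-x_n|$. Since $\Lambda\theta/(1-\theta)=1/4$,

$$\sum_n\theta^n|f_n(\xi)-f_n(x)|\le D/4 .$$

The residuals $e_n=\xi_n-f_n(\xi)$ therefore satisfy $\sum_n\theta^n|e_n|\ge3D/4$, and

$$\sum_n\theta^n(\xi_n-x_n)\ \ge\ \sum_n\theta^ne_n-\frac D4\ \ge\ \frac D2-2\sum_ne_n^- . \tag{8}$$

Each $e_n$ is a component of $a_1(2)$, or of $\min\{a_1(t),a_2(t)\}$ with $t\ge3$. Telescoping gives

$$s(2)=\sum_n\theta^n\xi_n+\sum_{t\ge3}\delta^{t-3}a_3(t),\qquad\sigma(2)=\sum_n\theta^nx_n .$$

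Let $D'=\sum_{t\ge3}\delta^{t-3}|a_3(t)|$. Let $v'$ be the contribution to $v$ of $a_1,a_2,a_3$ at times $t\ge2$. By (8),

$$s(2)-\sigma(2)\ge D/2+D'-2v' .$$

Let $v''$ be the contribution of times $0$ and $1$. Since $a_5(2)^-\ge C+\delta^3s(2)$ and $2\delta^3\le1$,

$$v\ \ge\ v''+v'+C+\delta^3s(2)\ \ge\ v^*+v''+\delta^3(D/2+D').$$

Thus $v\ge v^*$, and equality requires $D=D'=v''=0$.

The condition $D=0$ gives $\xi=x$ for $t\ge2$. Then $D'=0$ gives $(s-\sigma)(t-1)=\delta(s-\sigma)(t)$ for $t\ge3$, so boundedness forces $s=\sigma$ for $t\ge2$. The condition $v''=0$ gives

$$\xi(0)\ge0,\qquad g^T\xi(0)\le s(0)\le0,$$

so both samples vanish. If $C_1=0$, the same inequalities then hold at $t=1$. This proves 1).

For 2), we have $a_5(2)=-v^*$, and we check that every other sample is nonnegative.

- At $t=0$ all samples vanish.
- At $t=1$ they are nonnegative for large $C_1$ in the first case, and they vanish in the second.
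- We have $a_1(2)=0$, and $a_4(t)=\delta\sigma(t+1)\ge0$ for $t\ge2$.
- The samples $a_2(2)$, $a_3(2)$, $a_5(3)$, and $a_5(4)$ are nonnegative for large $C$.
- For $t\ge3$, (6) gives $a_1(t),a_2(t)\ge0$, while $a_3(t)=0$.
- For $t\ge5$, $a_5(t)=\sigma(t-3)-\delta^3\sigma(t)\ge0$. □

### B. Proof of Lemma 5.1

Arrange the signals (7) in a row $a=h-[\xi^T\ \ s]V$. Both $h$ and $V$ are polynomial with rational coefficients, and $h(0)=0$. The columns of $V$ belonging to $a_1$ and $a_4$ form a constant invertible matrix. For a positive integer $\kappa$, set

$$H=\begin{bmatrix}\kappa h\\0\end{bmatrix},\qquad U=\begin{bmatrix}\kappa(1-\lambda)\\1\end{bmatrix}.$$

Assumption 2.1 holds. The first row of $\Phi(Q)$ is $\kappa a$, evaluated at $[\xi^T\ \ s]=(1-\lambda)Q$. The second row is $-QV$, whose first $m$ entries are those of $Q$.

Every entry of $(1-\lambda)Q$ has sum zero. Hence the sum of all scalar samples of $a$ equals the corresponding sum $h_0$ for $h$, and

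$$|a|_1=h_0+2v .$$

By Lemma A.1, $v=v^*$ determines $(\xi,s)$ away from $t=1$. The zero sums determine the remaining samples. The only candidate for $v=v^*$ is therefore

$$Q^o(0)=0,\qquad Q^o(t)=-\sum_{\tau>t}[\,x(\tau)^T\ \ \sigma(\tau)\,]\quad(t\ge1).$$

It belongs to $\ell_1$, because $x$ has a finite first moment and

$$\sum_tt\sigma(t)\le(1-\delta)^{-1}\sum_tt\,g^Tx(t).$$

The candidate does not depend on $C$ or $C_1$. Choose $C=C_1$ so large that it attains $v^*$. It is then the unique minimizer of the norm of the first row, and that norm is at least $\kappa C$.

Choose $\kappa$ with $\kappa C>|Q^oV|_1$. Then $Q^o$ is the unique solution of (1), its active set is $\{1\}$, and the problem is well posed. Since $x\ge0$, summing the samples of $Q^o$ gives the stated norms.

Finally, $\mu^o=\kappa(h_0+2C+2\delta^3\sigma(2))$. The series for $\sigma(2)$ converges geometrically. Its first $O(i)$ terms are obtained from (6) by exact arithmetic on $O(i)$-bit rationals. □

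### C. Proof of Lemma 5.2

*Step 1: Simulation.* A counter machine has finitely many counters $n_j\in\mathbb Z_+$ and finitely many instructions. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. Such machines compute all partial recursive functions [20].

Take a machine that never halts, and start it at time $3$ with zero counters. Attach a rational *factor* in $(0,1]$ to each instruction. Let $r(3)=1$, and let $r(t+1)$ be $r(t)$ times the factor of the instruction executed at time $t$.

Encode the configuration by $X=(r,(p_\ell),(q_j))$. Here $p_\ell=r$ for the current instruction, $p_\ell=0$ for the others, and $q_j=2^{-n_j}r$.

A *transition* $\tau$ is an instruction together with the outcome of its test, if any. It updates $X$ by a nonnegative rational matrix $M_\tau$. This matrix places $r$ in the next pointer coordinate, halves or doubles $q_j$ when needed, and multiplies by the factor.

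The number $(2q_j-r)^+$ equals $r$ if $n_j=0$ and vanishes otherwise. For an increment, a zero outcome, and a nonzero outcome, respectively, define $\gamma_\tau$ as

$$p_\ell,\qquad\min\{p_\ell,(2q_j-r)^+\},\qquad p_\ell-\min\{p_\ell,(2q_j-r)^+\}.$$

Then $\gamma_\tau=r$ for the transition that occurs and $\gamma_\tau=0$ for all others. For the former, every component of $M_\tau X$ lies in $[0,r]$. Thus, componentwise,

$$X(t+1)=\sum_\tau\min\{\gamma_\tau(t),\,M_\tau X(t)\}. \tag{9}$$

Rewrite each minimum using $\min\{a,b\}=a-(a-b)^+$. Let $x(t)$ list $X(t)$ and then all positive parts needed to evaluate (9), in order of evaluation. Each added component is the positive part of a linear form in earlier ones. Also, $X(t+1)$ is a linear function of $x(t)$ and is nonnegative, so it equals its own positive part.

This is a recursion (6), with $b$ supplying $X(3)$, and $|x(t)|_1\le c\,r(t)$. Any sum of pointer coordinates may be appended to $x(t)$.

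*Step 2: A waiting routine.* Fix a routine WAIT with inputs $k\ge j\ge0$. It preserves $k$, copies it to an initially empty output counter, computes $2^{k-j}$ by repeated doubling, and clears its work counters. Its running time $d(k,j)$ is computable, and for a fixed integer $c_0$,

$$2^{k-j}\le d(k,j)\le c_0(k+2^{k-j}).$$

The machine consists of WAIT and a main program that calls it from one place. After each main instruction, insert an increment of a clock counter $k$. These increments have factor $1/4$, and all other instructions have factor $1$. A call made after $k$ main instructions thus runs with $r=4^{-k}$.

Let $x_i$ be the sum of the pointer coordinates of WAIT. It equals $r$ during calls and is zero otherwise.

If earlier calls lasted $S$ steps in total, the next call starts at $t_0=3+2k+S$. With $d=d(k,j)$, it contributes

$$\Delta=4^{-k}\sum_{t=t_0}^{t_0+d-1}(t-1)$$

to $\sum_t(t-1)x_i(t)$.

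From $j$ and $S$, the main program can compute $k_0\ge1$ such that $3+2k+S\le2^{k-j}$ for all $k\ge k_0$. It idles for at least $k_0$ instructions before making the call. Then $t_0\le2^{k-j}$ and $d\le2c_02^{k-j}$, so

$$\tfrac12\,4^{-j}\le\Delta\le c_14^{-j},\qquad c_1=2c_0(1+2c_0). \tag{10}$$

After the call, the program uses the returned value of $k$ to compute $d$ and $\Delta$ exactly. The function $d$ and the constant $c_1$ depend only on WAIT, so the main program may use them without circularity.

*Step 3: The main program.* Let $\alpha_n\uparrow\alpha$ be a computable sequence of nonnegative rationals. The program maintains $S$ and the sum $\Sigma$ of the contributions so far. At stage $n$, if $\Sigma<\alpha_n$, it makes one call with the least $j\ge0$ such that $c_14^{-j}\le\alpha_n-\Sigma$.

By (10), $\Sigma$ remains at most $\alpha_n$ and increases by at least

$$\min\Big\{\frac12,\ \frac{\alpha_n-\Sigma}{8c_1}\Big\}.$$

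A limit below $\alpha$ would keep these increments bounded away from zero for large $n$. Hence $\sum_t(t-1)x_i(t)=\alpha$.

It remains to bound $\sum_tt\,r(t)$. The instants inside calls contribute at most $2\alpha$. There is at most one call for each clock value $k$, and it lasts at most $2c_02^k$ steps. The two instants outside calls with clock value $k$ therefore occur by time $O(2^k)$, and they contribute $O(2^{-k})$. The sum is finite, and so is the first moment of $x$. □

### D. Proof of Sufficiency in Theorem 5.1, Part 3)

Let $\beta\in[0,1]$ be computable. It has a computable binary expansion $\sum_{n\ge1} d_n2^{-n}$. Take a machine that computes these digits and increments counter $1$ once per digit, using one of two instructions according to the digit's value. Counter $1$ is otherwise unused. Give all instructions the factor $1/2$, so that $r(t)=2^{3-t}$.

Append to $X$ a coordinate $l$, initially zero. Update it to $(l+d_nq_1/2)/2$ at those two instructions and to $l/2$ at the others. These updates are linear and nonnegative, and they maintain

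$$l=r\sum_{n\le n_1}d_n2^{-n}\le r,\qquad l\le\beta r\le l+q_1 .$$

Step 1 of Appendix C therefore applies. Let $\xi_l$ and $\xi_q$ be the unknowns corresponding to $l$ and $q_1$.

Take $U=1$ and $Q=[\xi^T\ \ s\ \ \zeta]$, where $\zeta$ is a new scalar unknown. The single row $\Phi$ consists of the signals (7) with $C_1=0$, the five signals

$$\zeta,\qquad\zeta-\xi_l,\qquad\xi_l+\xi_q-\zeta,\qquad C\lambda^3\pm(2-\lambda)\zeta, \tag{11}$$

and a last entry equal to $C'\lambda/(2-\lambda)$ minus the sum of all the others. Here $C'$ is an integer. We have $H(0)=0$, and the columns of $V$ for $a_1,a_4,\zeta$ form a constant invertible matrix. Thus Assumption 2.1 holds and the problem is regular.

The sum of all samples of $\Phi$ is $C'$. By Lemma A.1,

$$\|\Phi\|_1=C'+2|\Phi^-|_1\ge C'+2v^* .$$

Equality forces $(\xi,s)=(x,\sigma)$ and nonnegativity of (11). Then $\zeta(t)=0$ for $t\le2$ and $\zeta(t)=\zeta(3)r(t)$ for $t\ge3$. Moreover, $|\zeta(3)-\beta|\le2^{-n_1(t)}$ for all $t\ge3$, so $\zeta(3)=\beta$.

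Conversely, for large $C$ this choice gives $v=v^*$ and makes (11) nonnegative. All these entries vanish at $t=0$ and are $O(2^{-t})$, so the last entry is nonnegative for large $C'$. The optimum is therefore unique and has an entry with $|\zeta|_1=2\beta$.

Scaling the regulated output by a positive rational gives every nonnegative computable $\alpha$. The cost $C'+2v^*$ is computable in polynomial time as in Appendix B. □
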